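# What Effect-Increasing Tests Cannot See: Bounded Null Hypotheses, Matched Pairs, and Larger Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomization test with an effect-increasing statistic is valid for the bounded null hypothesis that no unit has a positive effect. We ask whether these tests are also complete: if some valid test can refute the bounded null, can an effect-increasing test do so? For experiments with many blocks, the answer is yes if and only if each block has just two possible assignments. In matched pairs, a single effect-increasing test is as efficient, in Bahadur's sense, as any valid test against every alternative. Every design with more assignments per block has alternatives that a valid test detects and no effect-increasing test does. With blocks of three, one can establish that treatment helped someone even though the treated unit had the worst outcome in every block. For finite-valued outcomes we compute exactly how fast effect-increasing tests can accumulate evidence. We also construct finite-sample valid tests, and confidence intervals for the maximum effect, that miss nothing in the limit.

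## 1 Motivation

Caughey, Dafoe and Miratrix (2017) showed that Fisher's test of no effects often tests much more than that. Suppose the statistic is *effect-increasing*, so that it cannot fall when treated outcomes rise or control outcomes fall. Then the test remains valid under the *bounded null* that every individual effect is at most zero. A rejection shows that somebody was helped, and inverting the test gives a confidence interval for the largest effect. The result holds for every randomized design.

This settles which statistics are safe. It leaves open whether anything is lost by using only those. The restriction looks harmless, since it is hard to imagine how a *lower* treated outcome or a *higher* control outcome could be evidence of benefit. A researcher who has tried every effect-increasing statistic without success might reasonably conclude that the data hold no such evidence.

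We show that this conclusion depends on the design. Consider an experiment made of many independently randomized blocks.

- If each block has two possible assignments, as in matched pairs, nothing is lost. One effect-increasing test attains the best possible exponential rate against every alternative, with no assumptions on the outcome distribution.
- If each block has three or more possible assignments, there are populations in which a valid test has power tending to one and no effect-increasing test is consistent.
- When a fixed number of units is treated in blocks of size at least three, the failure can be extreme. We give a population whose maximum effect is $+2$, and for which a valid lower confidence limit approaches $+2$. The usual randomization limits never exceed $-1$, at any sample size or confidence level.

After reviewing earlier work, we explain the failure through an example. We then determine what valid tests can detect, what effect-increasing tests can detect, and when the two agree. Later sections treat confidence intervals, describe statistics that close the gap, and work through two applications. Proofs are in the Appendix.

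## 2 Current Perspectives on Testing Bounded Nulls

The term "effect-increasing" is due to Rosenbaum (2002). Caughey, Dafoe, Li and Miratrix (2023) added a second sufficient condition for validity, called *differential increasing*, and extended the method to quantiles of individual effects. Su and Li (2024) treated stratified and matched designs, and Kim, Su, Bowers and Li (2026) combined several rank statistics adaptively. These stratified procedures use effect-increasing rank statistics.

The closest optimality result is that of Du and Li (2026). For completely randomized experiments, they show that an effect-increasing Kolmogorov–Smirnov statistic asymptotically attains the sharp bounds implied by the two marginal distributions of potential outcomes. Covariates can tighten bounds of this kind (Kallus 2022). In a blocked experiment, however, marginal distributions are not the right benchmark. In Section 7.1 the data establish more than one could deduce from the exact marginals of every block.

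A separate literature observes that the randomization distribution carries information about how potential outcomes are paired (Copas 1973; Christy and Kowalski 2026). For binary outcomes, Chen, Roth and Spiess (2026) prove that this pairing is formally identified in a completely randomized experiment. They construct tests from differences in the support of the data, and show that a single experiment gives such tests little power. Our examples draw on the same information. Many small blocks supply the replication that their setting lacks, although we do not assume that the blocks are alike. The resulting restrictions are related to those of finite exchangeability (Diaconis 1977).

To our knowledge, none of this work asks whether effect-increasing tests are complete in blocked designs.

## 3 Intuition for the Blind Spot

Suppose the outcome is binary and one unit is treated in each block of three. In every block, treatment moves unit 1 from 0 to 1 and moves units 2 and 3 from 1 to 0. The three equally likely assignments give the following data.

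| Unit treated | Treated outcome | Control outcomes | Pattern |
|---|---|---|---|
| 1 | 1 | 1, 1 | B |
| 2 | 0 | 0, 1 | A |
| 3 | 0 | 0, 1 | A |

The analyst does not know which unit is which. With 18 blocks, she might see A twelve times and B six times. No treated unit beats a control in its block. The difference of means, the Wilcoxon statistic and every Stephenson statistic therefore give $p=1$.

Now ask how pattern A could arise if nobody were helped. The block would need one or two units whose control outcome is 0.

- If it has one, that unit is treated with probability $1/3$. Not being helped, it shows a 0, and we see $(0;1,1)$.
- If it has two, both are controls with probability $1/3$, and we see two control zeros.

So a null block that can produce A has at least a one-in-three chance of producing a pattern that is neither A nor B. No such pattern appeared. By Lemma 1 below, $(2/3)^{12}\approx0.008$ is a valid $p$-value for the bounded null, however much the blocks differ. The analyst may conclude that treatment helped someone.

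An effect-increasing test cannot reason this way. Lowering a control outcome, from $(0;0,1)$ to $(0;0,0)$, makes an effect-increasing statistic larger. Here it *weakens* the evidence, because it supplies a pattern that the null predicts.

The argument works because a control outcome is visible under two different assignments, which ties those assignments together. In a matched pair each potential outcome is visible under only one assignment. This difference turns out to be decisive.

## 4 Formal Exposition

There are $N$ blocks of $b$ units. The assignment vectors $W_1,\dots,W_N\in\{0,1\}^b$ are independent with known distribution $\pi$, whose support is $\mathcal W$. Every unit has a positive chance of each arm.

A block's *schedule* is $s=(y_i(0),y_i(1))_{i\le b}\in\mathbb R^{2b}$, and $s(w)=(y_i(w_i))_{i\le b}$ is the outcome vector it shows under assignment $w$. From block $j$ we observe the *record* $X_j=(W_j,Y_j)$, where $Y_j=s_j(W_j)$. Bold letters collect all $N$ blocks.

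A schedule is *null* if $y_i(1)\le y_i(0)$ for all $i$. A $p$-value is *valid* if $\Pr(p\le\alpha)\le\alpha$ for all $\alpha$ and all fixed null schedules $s_1,\dots,s_N$. Validity thus rests on randomization alone.

**Definition: Ordering of Records.** Write $y\le_w y'$ if $y_i\le y_i'$ whenever $w_i=1$ and $y_i\ge y_i'$ whenever $w_i=0$. Write $(w,y)\preceq(w',y')$ if $w=w'$ and $y\le_wy'$. For distributions of records, write $P\preceq R$ if they can be coupled so that $X\preceq X'$.

**Definition: Effect-Increasing (EI) Test.** A statistic $T$ is EI if it is nondecreasing in each record. Its $p$-value is
$$p_T=\Pr{}^*\{T(\mathbf W^*,\mathbf Y)\ge T(\mathbf W,\mathbf Y)\},$$
where $\mathbf W^*$ is a fresh assignment and the data are held fixed.

Caughey, Dafoe and Miratrix (2017) proved that $p_T$ is valid. This class is as powerful as the class of all monotone tests. Indeed, if a valid $p$-value $p$ is nonincreasing in each record, then $T=-p$ is EI, and validity under the no-effect schedule gives $p_T\le p$.

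To study power, we draw the block schedules independently from a *population* $Q$. Let $P_Q$ be the resulting distribution of a record. Let $\mathcal N$ be the set of record distributions produced by populations of null schedules.

**Definition: Detection and Exponent.** A sequence of tests *detects* $Q$ if $p_N\to0$ in probability. Its *exponent* is
$$\sup\{a\ge0:\ \Pr{}_Q(p_N\le e^{-Na})\to1\}.$$
When an exact Bahadur slope exists, the exponent is half of it.

We first need a benchmark. Temporarily allow outcomes in $[-\infty,\infty]$, and let $f_1,f_2,\dots$ be uniformly dense among the continuous real functions of a record. Put
$$M(f)=\max_{s\text{ null}}\sum_w\pi(w)e^{f(w,s(w))},\qquad h_k=\frac{e^{f_k}}{M(f_k)},\qquad E_N=\sum_{k\ge1}2^{-k}\prod_{j=1}^Nh_k(X_j).\tag{1}$$
With $D$ denoting Kullback–Leibler divergence, let
$$I(Q)=\inf_{P_0\in\mathcal N}D(P_Q\,\|\,P_0).$$

**Proposition 1.** *No valid test has exponent greater than $I(Q)$. The $p$-value $\min(1,1/E_N)$ is valid and has exponent $I(Q)$ for every $Q$. Moreover, $I(Q)=0$ if and only if $P_Q\in\mathcal N$, in which case every valid level-$\alpha$ test has power at most $\alpha$.*

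This proposition applies known ideas. The upper bound is the argument of Bahadur and Raghavachari (Raghavachari 1970). The construction uses the duality between e-values and divergence (Grünwald, de Heide and Koolen 2024; Larsson, Ramdas and Ruf 2025).

The corresponding question for EI tests is harder. The statistic may be any monotone function of all $N$ records, and its critical value depends on the data. Let $P_Q^\circ$ be the distribution of $(W^*,Y)$, a record whose assignment has been redrawn independently. Define
$$J(Q)=\min\{D(R\,\|\,P_Q^\circ):\ P_Q\preceq R,\ \ R\text{ and }P_Q\text{ give }Y\text{ the same distribution}\}.$$

**Proposition 2.** *Suppose outcomes take finitely many values under $Q$. The supremum of the exponents of all EI tests is $J(Q)$, and it is approached by statistics that are sums over blocks. If $J(Q)=0$, there is a $\delta>0$ such that $\mathbb E_Q\,p_T\ge\delta$ for every $N$ and every EI statistic $T$. Hence some EI test detects $Q$ if and only if $P_Q\not\preceq P_Q^\circ$.*

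An EI test can therefore discover only one kind of fact: that the real assignment looks better, in some monotone respect, than a redrawn one. For pairs, the relation $P_Q\preceq P_Q^\circ$ is a form of the joint stochastic order of Shanthikumar and Yao (1991).

Our main result says when this is all there is to discover.

**Proposition 3.**

*(a) If $|\mathcal W|=2$, there is a single EI test whose exponent is $I(Q)$ for every population $Q$.*

*(b) If $|\mathcal W|\ge3$, there is a population with three outcome values for which $I(Q)>0$ but no EI test detects $Q$. For this population, every sequence of EI statistics that ignore the ordering of the blocks satisfies $\limsup_N\Pr_Q(p_T\le\alpha)\le\alpha$ at every level $\alpha$.*

Part (a) covers matched pairs of units, matched pairs of clusters, and independent coin flips for independently sampled units ($b=1$). Part (b) covers every design that treats $m$ of $b\ge3$ units completely at random within blocks.

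## 5 Confidence Intervals for the Maximum Effect

Define $\mathcal N_c$ and $M_c$ as before, with the null replaced by $y_i(1)\le y_i(0)+c$. The quantity
$$\theta(Q)=\inf\{c:\ P_Q\in\mathcal N_c\}$$
is the smallest maximum effect compatible with the distribution of the records. Let $E_N(c)$ be (1) with $M_c$ in place of $M$, and set $L_N=\sup\{c:E_N(c)\ge1/\alpha\}$.

**Proposition 4.** *For all fixed schedules, $[L_N,\infty)$ contains the largest individual effect with probability at least $1-\alpha$. Under every $Q$, $\liminf L_N\ge\theta(Q)$ almost surely. Any lower limit $L$ with the same coverage guarantee satisfies $\Pr_Q\{L>\theta(Q)\}\le\alpha$. If $|\mathcal W|=2$, the first two conclusions also hold for the interval obtained by inverting the EI test of Proposition 3(a).*

In a paired experiment, then, the interval of Caughey, Dafoe and Miratrix is asymptotically unimprovable once the statistic is well chosen. Section 7.1 shows how far short it can fall in larger blocks.

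## 6 Test Statistics That Close the Gap

For the common design with one treated unit and several controls, the repair is simple. We keep monotonicity in the treated outcome and drop it in the controls.

**Proposition 5.** *Suppose every assignment in $\mathcal W$ treats exactly one unit. Let $h\ge0$ be nondecreasing in the treated unit's outcome, depend arbitrarily on the control outcomes, and satisfy*
$$\sum_w\pi(w)h(w,y)\le1\quad\text{for all }y.$$
*Then $\min\{1,1/\prod_jh(X_j)\}$ is a valid $p$-value, and it remains valid if the product is replaced by a fixed weighted average of such products. One such average has exponent $I(Q)$ for every $Q$.*

These universal tests average over countably many functions, so they are not practical algorithms. In specific problems a binomial calculation often suffices.

**Lemma 1.** *Let $A$ and $C$ be disjoint sets of records such that $\Pr(A)\le\kappa\Pr(C)$ under every null schedule. Let $N_A$ and $N_C$ count the blocks falling in each. Then*
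$$p=\Pr\{\mathrm{Binomial}(N_A+N_C,\ \kappa/(1+\kappa))\ge N_A\}$$
*is valid. It detects $Q$ whenever $P_Q(A)>\kappa P_Q(C)$.*

## 7 Applications

### 7.1 Establishing a Benefit When the Treated Always Lose

Suppose each block has $m\ge1$ treated units and $r\ge2$ controls, chosen completely at random, with $b=m+r$. The remaining case with $b\ge3$, namely $r=1$, follows by exchanging the arms and negating the outcomes.

Let one unit in each block have $(y(0),y(1))=(-1,1)$, and let all the others have $(2,-2)$. The maximum effect is $+2$. Yet under every assignment, each treated outcome is at least one point below each control outcome in its block.

The next result also covers differential increasing statistics. These are the statistics for which, for all assignments $\mathbf w$ and $\mathbf w'$, the difference $T(\mathbf w,\mathbf y)-T(\mathbf w',\mathbf y)$ is nondecreasing in the outcomes of units treated under $\mathbf w$ (Caughey et al. 2023). As usual, we test the bound $c$ by subtracting $c$ from the treated outcomes.

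**Proposition 6.** *Consider this population.*

*(a) Let $T$ be effect-increasing or differential increasing, and test any bound $c\ge-1$. If $T$ is unchanged by renumbering units within blocks, then $p_T=1$ always. Without that symmetry, $\mathbb E\,p_T\ge1/2$ when the helped unit's position is drawn uniformly and independently in each block.*

*(b) Let $\kappa=\max\{r/m,\ 2m/(r-1)\}$. For each bound $c\in[-1,2)$, there is a valid test whose $p$-value in this population is $\{\kappa/(1+\kappa)\}^{U}$, where $U\sim\mathrm{Binomial}(N,r/b)$.*

*(c) $\theta(Q)=2$.*

In balanced blocks $\kappa\le4$, so $U\ge14$ gives $p<0.05$. About thirty blocks typically suffice, whatever their size. The blind spot therefore does not disappear as blocks grow.

The conclusion also goes beyond the marginal distributions. Pairing a block's sorted treated and control potential outcomes gives effects of $-1$ and $-4$ only. An analyst who knew both marginals of every block, and nothing else, could not rule out that everyone was harmed.

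### 7.2 Binary Outcomes in Blocks of Three

For the design of Section 3 we can list every testable implication. Let $q_{xz}$ be the probability that the treated outcome is $x$ and that $z$ of the two controls have outcome 1.

**Proposition 7.** *Suppose outcomes are binary and $Q$ is unchanged by renumbering the three units. Then $P_Q\in\mathcal N$ if and only if*
$$2q_{10}\le q_{01},\qquad q_{11}\le2q_{02},\qquad q_{01}+q_{11}\le2(q_{00}+q_{10}+q_{02}).\tag{2}$$
*Some EI test detects $Q$ if and only if one of the first two inequalities fails.*

Each inequality has the form required by Lemma 1. Three binomial tests with a Bonferroni correction thus give a valid test that detects every detectable population of this kind.

The third inequality can fail alone even in an ordinary random-effects model. Let units be independent given their block's type. In five-sixths of blocks, let the success probability be $0.9$ under control and $1$ under treatment. In the rest, let it be $0.7$ under control and $0$ under treatment. Then
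$$600\,(q_{00},q_{01},q_{02},q_{10},q_{11},q_{12})=(9,42,49,5,90,405).$$
The three inequalities read $10\le42$, $90\le98$ and $132\le126$. This violation is small and would take many blocks to detect, but no effect-increasing test detects it.

## 8 Conclusion

Effect-increasing statistics give valid tests of the bounded null in every design. They give complete tests exactly when each block has two possible assignments. With more assignments, the same potential outcome can be seen alongside different treatments of its neighbors. This creates testable restrictions that are not monotone in the data, and those restrictions can reveal a benefit even when every treated–control comparison within a block points the other way.

Our power results concern fixed alternatives and many blocks with a common design. The exact formula for the effect-increasing exponent is proved only for finite-valued outcomes, although the classification of designs needs no such restriction. We have not studied local power, or the efficient computation of complete tests for large blocks with continuous outcomes.

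## A Supplementary Appendix

We write $P=P_Q$ and $P^\circ=P_Q^\circ$, and use three standard facts.

- **Minimax** (Sion 1958). Let $F(u,v)$ be continuous in each argument, convex in $u$ on a compact convex set, and concave in $v$ on a convex set. Then $\min_u\sup_vF=\sup_v\min_uF$.
- **Variational formula** (Dupuis and Ellis 1997, Lemma 1.4.3, after optimizing over an additive constant). On a compact metric space, $D(P\|P_0)=\sup_f\{\mathbb E_Pf+1-\mathbb E_{P_0}e^f\}$, where $f$ ranges over continuous functions. In particular, $D$ is weakly lower semicontinuous.
- **Coupling** (Strassen 1965). On a finite partially ordered set, $P\preceq R$ if and only if $\mathbb E_Pg\le\mathbb E_Rg$ for all nondecreasing $g$. Equivalently, $P(V)\le R(V)$ for all upper sets $V$.

### A.1 Proof of Proposition 1

*The infimum is attained.* Let $\overline{\mathcal N}$ be defined like $\mathcal N$, but with potential outcomes in $[-\infty,\infty]$. The null schedules then form a compact set, so $\overline{\mathcal N}$ is convex and weakly compact. Hence $D(P\|\cdot)$ has a minimizer $P_0$ on it.

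Modify the population generating $P_0$ as follows. If a unit has exactly one infinite potential outcome, replace it by the finite one. If it has two, replace both by 0. The new schedules are real and null, and no finite value has changed. The new record distribution $P_0'\in\mathcal N$ therefore satisfies $P_0'\ge P_0$ on sets of finite records. Since $P$ is concentrated on finite records, $D(P\|P_0')\le D(P\|P_0)$.

Thus $I(Q)$ is attained in $\mathcal N$ and equals the minimum over $\overline{\mathcal N}$. It vanishes exactly when $P\in\mathcal N$. In that case, averaging the validity guarantee over null schedules bounds the power by $\alpha$.

*Upper bound.* Suppose $I=I(Q)<\infty$, and let $P_0\in\mathcal N$ attain it. Let $\ell_N=\sum_j\log(dP/dP_0)(X_j)$. For a valid $p_N$ and $\varepsilon>0$,
$$P^N\{p_N\le e^{-N(I+2\varepsilon)}\}\le P^N\{\ell_N>N(I+\varepsilon)\}+e^{N(I+\varepsilon)}e^{-N(I+2\varepsilon)}.$$
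Both terms tend to zero.

*Attainment.* The variational formula and the minimax theorem give
$$I=\sup_f\{\mathbb E_Pf+1-M(f)\}=\sup_f\{\mathbb E_Pf-\log M(f)\}=\sup_k\mathbb E_P\log h_k.$$
The second equality optimizes over a constant added to $f$. The third holds because the expression is continuous in the uniform norm.

Under fixed null schedules, the factors $h_k(X_j)$ are independent with means at most one. So $\mathbb E\,E_N\le1$, and Markov's inequality gives validity. Under $Q$, the strong law gives $\liminf N^{-1}\log E_N\ge\mathbb E_P\log h_k$ for each $k$. Hence
$$\liminf N^{-1}\log E_N\ge I\quad\text{almost surely}.\tag{3}$$
∎

### A.2 Proof of Proposition 2

The upper bound rests on the following dimension-free fact.

**Lemma 2.** *Let $X$ and $X'$ be jointly distributed on a finite set, with equal marginals. There is an integer $K$ such that, for every $N$, independent copies $(X_j,X_j')_{j\le N}$, and every real function $t$,*
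$$\Pr\{t(\mathbf X')\ge t(\mathbf X)\}\ge1/K.$$

*Proof.* View the joint probabilities as a flow on a directed graph, with loops allowed. Equal marginals mean that inflow equals outflow at every vertex. Repeatedly subtracting flow around a cycle writes the joint law as a mixture of uniform distributions on the edges of directed cycles. Let $K$ be a common multiple of their lengths.

Independently for each $j$, draw a cycle from this mixture and a uniform starting vertex $X_j^0$ on it. Let $X_j^k$ be the vertex $k$ steps further along. Each pair $(\mathbf X^k,\mathbf X^{k+1})$ has the law of $(\mathbf X,\mathbf X')$, and $\mathbf X^K=\mathbf X^0$. The function $t$ cannot strictly decrease at all $K$ steps. So at least one of $K$ equally probable events $\{t(\mathbf X^{k+1})\ge t(\mathbf X^k)\}$ always occurs. ∎

Let $\mathcal Y$ be the finite support of $Y$. Let $\mathcal R$ be the compact convex set of laws on $\mathcal W\times\mathcal Y$ that give $Y$ its distribution under $P$. On $\mathcal R$, the divergence $D(\cdot\|P^\circ)$ is finite and continuous. The choice $R=P$ is feasible, so $J=J(Q)$ is attained. It is zero exactly when $P\preceq P^\circ$.

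*Upper bound.* Let $R$ attain $J$. Construct three variables in each block:

1. Draw $X=(W,Y)$ from $P$.
2. Draw $\widetilde W$ from $R(\cdot\mid Y)$, so that $(\widetilde W,Y)\sim R$.
3. Using a coupling that witnesses $P\preceq R$, draw $X'\sim P$ with $X'\preceq(\widetilde W,Y)$.

Any EI statistic satisfies $T(\widetilde{\mathbf W},\mathbf Y)\ge T(\mathbf X')$. Lemma 2 then gives
$$\Pr\{T(\widetilde{\mathbf W},\mathbf Y)\ge T(\mathbf X)\}\ge1/K,\tag{4}$$
where $K$ depends on neither $N$ nor $T$.

If $J=0$, then $R=P^\circ$ and $\widetilde{\mathbf W}$ is a fresh assignment. In that case (4) says $\mathbb E\,p_T\ge1/K$.

In general, put $\ell_N=\sum_j\log\{R(\widetilde W_j\mid Y_j)/\pi(\widetilde W_j)\}$, so that $\ell_N/N\to J$ in probability. Changing measure from $\widetilde{\mathbf W}$ to a fresh assignment gives
$$\Pr\{T(\widetilde{\mathbf W},\mathbf Y)\ge T(\mathbf X),\ \ell_N\le N(J+\varepsilon)\mid\mathbf X\}\le e^{N(J+\varepsilon)}p_T.$$
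Split the event in (4) according to whether $p_T\le e^{-N(J+2\varepsilon)}$. This yields
$$1/K\le\Pr\{p_T>e^{-N(J+2\varepsilon)}\}+e^{-N\varepsilon}+\Pr\{\ell_N>N(J+\varepsilon)\}.$$
The last two terms vanish, so the exponent is at most $J$.

*Lower bound.* Let $g$ be nondecreasing on $\mathcal W\times\mathcal Y$. Extend it to all records by taking the largest value of $g$ at a point below the record, or $\min g$ if there is none. Then $T=\sum_jg(X_j)$ is EI.

Put $\Lambda_g(y)=\log\sum_w\pi(w)e^{g(w,y)}$. Markov's inequality applied to $e^T$ gives
$$p_T\le\exp\Big\{-\sum_j\big(g(X_j)-\Lambda_g(Y_j)\big)\Big\}.$$
The exponent of this test is therefore at least $\mathbb E_P(g-\Lambda_g)$.

The Gibbs variational identity, applied at each $y$, gives $\mathbb E_P\Lambda_g=\max_{R\in\mathcal R}\{\mathbb E_Rg-D(R\|P^\circ)\}$. By the minimax theorem,
$$\sup_g\mathbb E_P(g-\Lambda_g)=\min_{R\in\mathcal R}\Big[D(R\|P^\circ)+\sup_g(\mathbb E_Pg-\mathbb E_Rg)\Big].$$
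The inner supremum is zero if $P\preceq R$ and infinite otherwise. The right side thus equals $J$. ∎

### A.3 Proof of Proposition 3

*(a)* Every unit can receive either arm, so $\mathcal W=\{w,1-w\}$ for some $w$. For $v\in\mathcal W$ define
$$\hat h_k(v,y)=\max\{h_k(v,y'):\ y'\le_vy\},$$
with the maximum taken over $[-\infty,\infty]^b$. This function is continuous, nondecreasing, and at least $h_k$.

Fix $y$, and let $y'$ and $y''$ be maximizers for $v=w$ and $v=1-w$. Then $y'\le_wy\le_wy''$. The two assignments reveal disjoint sets of potential outcomes, so there is a schedule with $s(w)=y'$ and $s(1-w)=y''$. The inequality $y'\le_wy''$ says exactly that this schedule is null. By the definition of $h_k$,
$$\sum_v\pi(v)\hat h_k(v,y)\le1\quad\text{for every }y.$$

The statistic $T=\sum_k2^{-k}\prod_j\hat h_k(X_j)$ is EI. By the last display, its mean over fresh assignments is at most one for any outcomes. Markov's inequality gives $p_T\le1/T\le1/E_N$, and Proposition 1 completes the proof.

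*(b) The population.* If $(w_1,w_i)$ took only two values on $\mathcal W$ for every $i$, then $w_1$ would determine $w$, and $|\mathcal W|$ would be 2. So some pair of coordinates takes at least three values. After renumbering the units, there are $w,w'\in\mathcal W$ with $w_1=1$, $w_1'=0$ and $w_2=w_2'$.

Let $Q_0$ be uniform on the $3^b$ null schedules with values in $\{-1,1\}$. Let $s^\dagger$ give $(y(0),y(1))=(-1,1)$ to unit 1, $(0,0)$ to unit 2, and $(1,1)$ to all other units. With $\pi_*=\min_{v\in\mathcal W}\pi(v)$, set
$$\varepsilon=\frac{\pi_*}{2\cdot3^b},\qquad Q=(1-\varepsilon)Q_0+\varepsilon\,\delta_{s^\dagger}.$$

*A valid test detects it.* Let $G=\{y:y_1\ge1,\ y_2=0\}$. For a null schedule, $s(w)\in G$ implies $s(w')\in G$. Every law in $\mathcal N$ therefore satisfies
$$\Pr(Y\in G\mid W=w)\le\Pr(Y\in G\mid W=w').$$
(This resembles the instrumental inequalities of Balke and Pearl 1997.) Under $Q$, the two sides are $\varepsilon$ and $0$. Hence $I(Q)>0$.

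*No EI test detects it.* Fix $v\in\mathcal W$ and an upper set $V$ of $(\{-1,0,1\}^b,\le_v)$ that is neither empty nor everything. Put
$$\Delta_s=\sum_u\pi(u)\mathbf 1\{s(u)\in V\}-\mathbf 1\{s(v)\in V\}.$$
Always $\Delta_s\ge-1$. For null $s$ we have $s(v)\le_vs(u)$ for all $u$, so $\Delta_s\ge0$.

The set $V$ contains the greatest corner of the cube and omits the least. Passing from the least to the greatest one coordinate at a time, we find corners $y\notin V$ and $y'\in V$ that differ only in some coordinate $i$, with $y\le_vy'$.

Take the null schedule in which unit $i$ has $(y(0),y(1))=(1,-1)$ and every other unit $l$ has both potential outcomes equal to $y_l$. It shows $y$ under $v$, and it shows $y'$ under any $u$ with $u_i\ne v_i$. For this schedule $\Delta_s\ge\pi_*$. Consequently
$$P(Y\in V)-P(Y\in V\mid W=v)=\mathbb E_Q\Delta_s\ge(1-\varepsilon)3^{-b}\pi_*-\varepsilon>0.\tag{5}$$
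Thus $P\preceq P^\circ$, and Proposition 2 shows that no EI test detects $Q$.

*Statistics that ignore block order.* Let $n=(n_v)_{v\in\mathcal W}$ count the blocks receiving each assignment. For each $n$, fix a data set with these counts and outcomes in $\{-1,0,1\}^b$. Choose it so that, for each $v$, the empirical outcome distribution in group $v$ is within $O(1/n_v)$ of
$$\tfrac12\{P(Y\in\cdot\mid W=v)+P(Y\in\cdot)\}.$$
Let $t(n)$ be the value of $T$ on this data set.

By the strict inequality (5) and the law of large numbers, the following holds with probability tending to one. In every group $v$ and for every upper set, the observed data have no more outcomes in that set than the fixed data set with the same counts does. Hall's marriage theorem then matches each observed record to a record above it in the fixed data set. So $T(\mathbf X)\le t(n(\mathbf W))$.

The records $(W_j^*,Y_j)$ are independent draws from $P^\circ$. The same argument therefore gives $T(\mathbf W^*,\mathbf Y)\ge t(n(\mathbf W^*))$ with probability tending to one. It follows that
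$$p_T\ge\Pr{}^*\{t(n(\mathbf W^*))\ge t(n(\mathbf W))\}-o_P(1).$$
The first term on the right is an ordinary randomization $p$-value based on the assignment alone, and so is stochastically at least uniform. This proves the claim. ∎

### A.4 Proofs of Propositions 4 and 5 and Lemma 1

*Proposition 4.* The normalizer $M_c(f)$ is nondecreasing in $c$, so $E_N(c)$ is nonincreasing. If $L_N$ exceeds the largest effect $\tau_{\max}$, then $E_N(\tau_{\max})\ge1/\alpha$. This has probability at most $\alpha$.

Subtracting $c$ from treated outcomes is a homeomorphism of the compact record space, so Proposition 1 applies to each bound $c$. For $c<\theta(Q)$, (3) gives $E_N(c)\to\infty$ almost surely. Taking a sequence $c\uparrow\theta(Q)$ proves the second claim.

For $c>\theta(Q)$, the data have the same law as under a population with no effect above $c$. So $\Pr_Q(L>c)\le\alpha$, and we let $c\downarrow\theta(Q)$.

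Finally, suppose $|\mathcal W|=2$. The inverted test has lower limit $\inf\{c:p_T(c)>\alpha\}$, which has the stated coverage because $p_T(\tau_{\max})$ is valid. For $c_0<\theta(Q)$ and all $c\le c_0$,
$$p_T(c)\le\frac1{T(\mathbf W,\mathbf Y-c\mathbf W)}\le\frac1{T(\mathbf W,\mathbf Y-c_0\mathbf W)},$$
and the right side tends to zero almost surely. ∎

*Proposition 5.* Under a null schedule, $h(w,s(w))\le h(w,y(0))$, where $y(0)$ is the vector of control potential outcomes. Each factor thus has mean at most one, and validity follows from independence and Markov's inequality.

For completeness, let $\hat h_k(w,y)$ be the maximum of $h_k(w,\cdot)$ over vectors obtained from $y$ by weakly lowering the treated coordinate. This is nondecreasing in the treated outcome and at least $h_k$. Given $y$, let $y_i'\le y_i$ be a maximizing value when unit $i$ is treated. The schedule with $y(0)=y$ and $y(1)=y'$ is null, and it attains all these maxima at once. Hence $\sum_w\pi(w)\hat h_k(w,y)\le1$. The average $\sum_k2^{-k}\prod_j\hat h_k(X_j)$ is at least $E_N$, so its exponent is $I(Q)$. ∎

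*Lemma 1.* Condition on which blocks fall in $A\cup C$. Under null schedules, these blocks fall in $A$ independently, each with probability at most $\kappa/(1+\kappa)$. So $N_A$ is stochastically no larger than the stated binomial, which gives validity.

If $P_Q(A)>\kappa P_Q(C)$, then $N_A+N_C\to\infty$ and $N_A/(N_A+N_C)$ converges to a limit above $\kappa/(1+\kappa)$. Hoeffding's inequality gives $p\to0$. ∎

### A.5 Proof of Proposition 6

*(a)* After subtracting $c\ge-1$, every treated outcome is still no larger than every control outcome in its block. Let $(\mathbf w,\mathbf y)$ be the adjusted data and $\mathbf w^*$ any assignment.

In each block, match the units treated only under $\mathbf w$ with those treated only under $\mathbf w^*$. Swap the outcomes of matched units to obtain $\mathbf y^*$. This weakly raises the outcomes of the first group, weakly lowers those of the second, and changes nothing else. For either class of statistics,
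$$T(\mathbf w,\mathbf y)-T(\mathbf w^*,\mathbf y)\le T(\mathbf w,\mathbf y^*)-T(\mathbf w^*,\mathbf y^*).\tag{6}$$
For EI statistics, this follows by comparing the two sides term by term. For differential increasing statistics, $T(\mathbf w,\cdot)-T(\mathbf w^*,\cdot)$ is nondecreasing in outcomes treated under $\mathbf w$ and nonincreasing in those treated under $\mathbf w^*$.

The swap renumbers $(\mathbf w,\mathbf y)$ into $(\mathbf w^*,\mathbf y^*)$, and $(\mathbf w^*,\mathbf y)$ into $(\mathbf w,\mathbf y^*)$. If $T$ is invariant to renumbering, the right side of (6) is minus the left side. So $T(\mathbf w^*,\mathbf y)\ge T(\mathbf w,\mathbf y)$ for every $\mathbf w^*$, and $p_T=1$.

For general $T$, draw $\mathbf W^*$ afresh and choose the matchings uniformly. With the helped unit in a uniform position, the law of the data is invariant to renumbering. Each swap is also as likely to be chosen from its endpoint as from its starting point. Hence $(\mathbf W,\mathbf Y)$ and $(\mathbf W^*,\mathbf Y^*)$ are exchangeable. The events
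$$\{T(\mathbf W^*,\mathbf Y)<T(\mathbf W,\mathbf Y)\}\quad\text{and}\quad\{T(\mathbf W,\mathbf Y^*)<T(\mathbf W^*,\mathbf Y^*)\}$$
therefore have equal probability, and by (6) they are disjoint. The first has probability $1-\mathbb E\,p_T$, so $\mathbb E\,p_T\ge1/2$.

*(b)* After subtracting $c$, call an outcome *low* if it is at most $-1$, and *high* otherwise. Classify records as follows:

- $A$: exactly one control is low, and no treated unit is high.
- $B$: no control is low, and exactly one treated unit is high.
- $C$: every other record.

We claim that $\Pr(A)\le\kappa\Pr(C)$ for every null schedule. Let $d$ be the number of units whose control potential outcome is low. Under the null, their treated potential outcomes are low too. We may assume $\Pr(A)>0$, so $d\ge1$.

Suppose $d\ge2$. Event $A$ requires exactly one low control, while exactly two low controls implies $C$. The hypergeometric probabilities give
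$$\frac{\Pr(A)}{\Pr(C)}\le\frac{d\binom{b-d}{r-1}}{\binom d2\binom{b-d}{r-2}}=\frac{2(m-d+2)}{(d-1)(r-1)}\le\frac{2m}{r-1}.$$

Suppose $d=1$ and no unit has a high treated potential outcome. Then $A$ occurs when the low unit is a control, and $C$ occurs otherwise. The ratio is $r/m$.

Suppose $d=1$ and some unit has a high treated potential outcome. Event $A$ requires the low unit to be a control. Given that, the unit with the high treated potential outcome is treated with probability $m/(b-1)$, which produces $C$. The ratio is at most $(r-1)/m$. This proves the claim.

In our population, with $-1\le c<2$, a block falls in $A$ when its helped unit is a control and in $B$ otherwise. So $N_C=0$ and $N_A\sim\mathrm{Binomial}(N,r/b)$. Lemma 1 gives the stated $p$-value.

*(c)* By (b), $P\notin\mathcal N_c$ for $-1\le c<2$. Since the sets $\mathcal N_c$ are nested, this holds for all $c<2$. The true maximum effect is 2, so $P\in\mathcal N_2$. ∎

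### A.6 Proof of Proposition 7

Each potential outcome is revealed with positive probability, so any population generating $P$ is binary.

In a null population, let $\binom3d k_d$ be the probability that exactly $d$ units of a block have $y(0)=1$. Counting control successes gives
$$q_{00}+q_{10}=k_0+k_1,\qquad q_{01}+q_{11}=2(k_1+k_2),\qquad q_{02}+q_{12}=k_2+k_3.$$
A treated success requires $y(0)=1$, so also
$$q_{10}\le k_1,\qquad q_{11}\le2k_2,\qquad q_{12}\le k_3.$$

Conversely, suppose nonnegative $k_d$ satisfy these relations. Draw $d$ with probability $\binom3dk_d$, and give $y(0)=1$ to $d$ uniformly chosen units. Give each of those units $y(1)=1$ with probability $q_{10}/k_1$, $q_{11}/(2k_2)$ or $q_{12}/k_3$, for $d=1,2,3$ respectively. Set all other potential outcomes to 0. This null population reproduces $q$, and by symmetry it reproduces $P$.

Put $u=(q_{01}+q_{11})/2$ and eliminate $k_0$, $k_1$ and $k_3$. The constraints become
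$$\max\{q_{11}/2,\ u-q_{00}-q_{10}\}\le k_2\le\min\{u-q_{10},\ q_{02}\}.$$
Of the four comparisons needed for this interval to be nonempty, one is automatic and the other three are (2). The necessity argument did not use symmetry, so (2) holds for each individual binary null schedule, as Lemma 1 requires.

For the last claim, symmetry lets us check $P\preceq P^\circ$ using functions $g(x,z)$ that are nondecreasing in $x$ and nonincreasing in $z$. Redrawing the assignment preserves $x+z$, and a direct calculation gives
$$\mathbb E_{P^\circ}g-\mathbb E_Pg=\frac{q_{01}-2q_{10}}3\{g(1,0)-g(0,1)\}+\frac{2q_{02}-q_{11}}3\{g(1,1)-g(0,2)\}.$$
Both expressions in braces are nonnegative. The choices $g=\mathbf 1_{\{(1,0)\}}$ and $g=-\mathbf 1_{\{(0,2)\}}$ isolate the two terms. Hence $P\preceq P^\circ$ if and only if the first two inequalities in (2) hold, and Proposition 2 completes the proof. ∎
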